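# Inner and Outer Costs Need Not Multiply in Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax problems that are convex in $n$ primal variables and smooth and strongly concave, with condition number $\kappa$, in any number of dual variables. When an outer method obtains its gradients from an inner solver, the two costs multiply, giving about $n\sqrt\kappa$ first-order queries. We show that this product can be avoided if the outer method also steers the state of the inner solver. For arbitrary coupling, a duality gap of $\epsilon$ is reached with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ queries, which is optimal for $\kappa\le n$. When the coupling is affine in the primal variables, as for Lagrangians of nonlinear constraints, $n+\sqrt\kappa$ queries suffice up to logarithmic factors. This matches the cost of solving two uncoupled problems.

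## I. Introduction

We study the query complexity of the minimax problem
$$\min_{x\in X}\ \max_{y\in\mathbb R^m}L(x,y),\tag{1}$$
where $X\subset\mathbb R^n$ is a convex body. The function $L$ is convex, and possibly nonsmooth, in $x$. It is $\beta$-smooth and $\mu$-strongly concave in $y$, and we write $\kappa=\beta/\mu$. A *query* at $(x,y)$, with $x\in\operatorname{int}X$, returns $L(x,y)$, a subgradient $\nabla_1L(x,y)$ and the gradient $\nabla_2L(x,y)$. Other computation is not counted. The goal is an *$\epsilon$-solution*, that is, a pair with
$$\max_yL(\hat x,y)-\min_{x\in X}L(x,\hat y)\le\epsilon .$$

We say that the coupling is *affine* if
$$L(x,y)=f(x)+x^Th(y)-g(y),\tag{2}$$
where $h$ may be nonlinear. This form arises in optimization with $n$ smooth constraints, in minimizing a maximum of smooth losses, and in distributionally robust optimization. The gradient $\nabla_2L$ is then one vector–Jacobian product, whereas the whole Jacobian of $h$ takes $n$ of them.

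Han [1] treats the case $h(y)=A^Ty$ and interprets the dual iteration of a primal-dual method as a *dynamic inexact oracle* for the primal gradient. This allows faster inner solvers to be plugged in. The small-gain condition in [1], however, makes the outer step size proportional to the convergence speed of the oracle. The resulting complexity is therefore the product of an outer and an inner cost.

The same product appears when the outer method is a cutting-plane method, which needs no conditioning in $x$. Nesting an accelerated solver inside it costs $O(n\sqrt\kappa\log^2(1/\epsilon))$ queries; see [2], [3] for schemes of this type. Fomin and Gasnikov [4] recently showed that the inner problems need not be solved accurately. For affine coupling, one can instead linearize $h$ inside an accelerated method [5, Sec. 2.3], [6]. This gives the optimal number of iterations, but each iteration needs the whole Jacobian. Smoothing [7] avoids the Jacobian at a cost polynomial in $1/\epsilon$.

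To our knowledge, every previous bound for (1), or for (2) with nonlinear $h$, that is independent of $m$ and polylogarithmic in $1/\epsilon$ contains the product $n\sqrt\kappa$. The classical lower bounds [8] give only the sum $n+\sqrt\kappa$. We ask whether coupling the two problems really makes their costs multiply.

*Contribution:* It does not. Let $B$ be the scale of the problem, as defined in Assumption 1.

- For arbitrary coupling, $O((n+\sqrt{n\kappa})\log(B/\epsilon))$ queries suffice, of which only $O(n\log(B/\epsilon))$ use $\nabla_1L$ (Theorem 5). For $\kappa\le n$, this is within a constant factor of the cost of the outer problem alone.
- For affine coupling, $n+\sqrt\kappa$ queries suffice up to a polylogarithmic factor (Theorem 10). This is optimal up to that factor (Proposition 12).

Neither result needs a rank condition, smoothness in $x$, or a Lipschitz constant for the coupling. For non-affine coupling with $\kappa>n$, a factor of up to $\sqrt n$ remains between the upper and lower bounds.

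## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. As in [1], $\mathcal S(\mu,\beta)$ is the class of $\mu$-strongly convex, $\beta$-smooth functions. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** The function $L$ is continuous, $L(\cdot,y)$ is convex, and $-L(x,\cdot)\in\mathcal S(\mu,\beta)$ with $\mu>0$. Moreover, $L(x,y)-L(x',0)\le B$ for all $x,x'\in X$ and all $y$. The data $X,\mu,\beta,B$ are known, and $0<\epsilon\le B/4$.

Let $R=\sqrt{B/\mu}$ and $\phi(x)=\arg\max_yL(x,y)$. Strong concavity gives $\|\phi(x)\|^2\le2R^2$. Hence, for all $x,x'\in X$,
$$L(x,0)-L(x',y)\ge-B+\tfrac\mu2\|y-\phi(x')\|^2\ge\tfrac\mu4\|y\|^2-2B.\tag{3}$$
Let $\mathcal B=\{y:\|y\|\le21R\}$. On $X\times\mathcal B$ we have $\|\nabla_2L\|\le G:=23\beta R$, and $L$ varies by at most $C\kappa B$.

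**Proposition 2 (Basic facts).**

1. If $\varphi\in\mathcal S(0,\beta)$, then
$$\varphi(y)\ge\varphi(y')+\nabla\varphi(y')^T(y-y')+\tfrac1{2\beta}\|\nabla\varphi(y)-\nabla\varphi(y')\|^2.$$
2. Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.
3. If $\xi\sim\mathcal N(0,\sigma^2I)$, then for any vector $v$ and any finite family of vectors $a_i$ and numbers $b_i\ge0$,
$$\Pr\big(|a_i^T(\xi-v)|\le b_i\ \ \forall i\big)\ge e^{-\|v\|^2/2\sigma^2}\prod_i\Pr\big(|a_i^T\xi|\le b_i\big).$$
Each factor with $b_i\ge2\sigma\|a_i\|$ exceeds $0.95$.

Item 1 is [5, Thm. 2.1.5], and item 2 is Grünbaum's inequality in the form given in [9]. For $v=0$, item 3 is Šidák's inequality [10]. The general case follows because, for a symmetric set $S$,
$$\Pr(\xi\in v+S)=e^{-\|v\|^2/2\sigma^2}\,\mathbb E\big[\mathbf 1_S(\xi)\cosh(v^T\xi/\sigma^2)\big].$$

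## III. Steered Inexact Oracles

An exponentially decaying input-output bound, such as the one used in [1], cannot distinguish a solver with time constant $N$ from one that refreshes an exact answer every $N$ steps. The latter slows any outer method by the factor $N$. To avoid this loss, we let the outer method choose the point from which the inner solver starts.

### A. Cuts from short inner runs

A run that is far too short to approximate $\phi(x)$ still yields useful information. The following lemma restates a property of Nesterov's method; its derivation is in the Appendix.

**Lemma 3.** Let $\varphi\in\mathcal S(\mu,\beta)$, $z\in\mathbb R^m$ and $N\ge1$. With $N$ evaluations of $(\varphi,\nabla\varphi)$, one can compute points $y^+,v$ and an affine function $l$ with gradient $w$ such that
$$l(y)+\tfrac\mu2\|y-v\|^2\le\varphi(y)\quad\text{for all }y,\qquad l(z)-\varphi(y^+)\ge\frac{N^2}{8\beta}\|w\|^2 .$$

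**Definition 4 (Steered oracle).** On input $(x^k,z^k)$, the *steered oracle* applies Lemma 3 to $-L(x^k,\cdot)$ with $z=z^k$ and $N=\lceil2\sqrt{\kappa/n}\rceil$, obtaining $y^k,v^k,l_k,w^k$. It then queries $s^k=\nabla_1L(x^k,y^k)$ and returns
$$\psi_k(x,y)=L(x^k,y^k)+(s^k)^T(x-x^k)+l_k(y)+\tfrac\mu2\|y-v^k\|^2 .$$

Lemma 3 and convexity in $x$ give
$$(s^k)^T(x-x^k)+(w^k)^T(y-z^k)+\frac{\|w^k\|^2}{2n\mu}\ \le\ \psi_k(x,y)\ \le\ L(x,y^k)-L(x^k,y).\tag{4}$$
The right side is nonpositive at a saddle point. Thus $(s^k,w^k)$ separates the input from all saddle points, with a margin that grows with $\|w^k\|$. The same kind of margin underlies the hybrid projection-proximal method of Solodov and Svaiter [11].

### B. Central cuts under a Gaussian measure

Lebesgue volume in $y$ would introduce the dimension $m$, so we use a Gaussian measure in that variable. Let $\nu$ be a probability measure with a log-concave density. A *central cut* intersects a convex region with a half-space whose boundary passes through the conditional mean of $\nu$ on that region. By Proposition 2, the region $K$ left from the whole space after $t$ central cuts satisfies
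$$e^{-t}\le\nu(K)\le(1-1/e)^t\le0.95^t\,e^{-0.4t}.\tag{5}$$
Both of our methods are analyzed by comparing (5) with the lower bound in item 3 of Proposition 2. Centers of log-concave measures have been used for linear classification [12], and cutting planes have been combined with accelerated minimization in [13].

## IV. Convergence Analysis

We first treat arbitrary coupling. We then use the affine structure (2) to remove the remaining factor $\sqrt n$.

### A. Arbitrary coupling

Progress is measured by an accuracy certificate in the sense of [14]. Fix $x^0\in X$, and set $y^0=0$ and $\psi_0(x,y)=\frac\mu4\|y\|^2-2B$. By (3), the right inequality in (4) also holds for $k=0$. Define
$$\Phi_k=\max_{i\le k}\psi_i,\qquad\Delta_k=-\min_{X\times\mathbb R^m}\Phi_k,\qquad X_k=\{x\in X:\min_y\Phi_k(x,y)\le0\}.$$
The sets $X_k$ are compact, convex and nested, and $\Delta_0=2B$. By the minimax theorem, there are convex weights $\lambda_i$ with $\sum_i\lambda_i\psi_i\ge-\Delta_k$ everywhere. By (4), the pair $\sum_i\lambda_i(x^i,y^i)$ is then a $\Delta_k$-solution.

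The method runs in phases. For a phase that starts after iteration $i$, put $E=\Delta_i$, let $y_c$ be the $y$-component of a minimizer of $\Phi_i$, and set
$$\nu=\operatorname{Unif}(X_i)\otimes\mathcal N(y_c,\sigma^2I),\qquad\sigma^2=\frac E{8n\mu}.$$
Reset $K$ to $\mathbb R^n\times\mathbb R^m$, and repeat the following steps for $k=i+1,i+2,\dots$

1. Call the steered oracle at the conditional mean $(x^k,z^k)$ of $\nu$ on $K$.
2. Intersect $K$ with $\{(x,y):(s^k)^T(x-x^k)+(w^k)^T(y-z^k)\le0\}$.
3. Stop if $\Delta_k\le\epsilon$. Otherwise, start a new phase if $\Delta_k\le E/2$.

**Theorem 5.** Under Assumption 1, this method finds an $\epsilon$-solution in $O(n\log(B/\epsilon))$ iterations. It uses one subgradient $\nabla_1L$ per iteration, and its total number of queries is
$$O\big((n+\sqrt{n\kappa})\log(B/\epsilon)\big).$$

*Proof.* We first bound the volume of $X_k$ from below. By (4) and Assumption 1, $\Phi_k(x,0)\le B$ for all $x\in X$. Suppose that $\Delta_k\ge\epsilon$, and let $\alpha=\epsilon/(B+\epsilon)$. Moving from a minimizer of $\Phi_k$ a fraction $\alpha$ of the way to any $(x,0)$ keeps $\Phi_k\le0$. Therefore
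$$\operatorname{vol}X_k\ge\alpha^n\operatorname{vol}X.\tag{6}$$
In particular, $\nu$ is well defined in every phase.

Now fix a phase and an index $j\ge i$ in it with $\Delta_j>\max\{E/2,\epsilon\}$. For each $x\in X_j$, choose $y$ with $\Phi_j(x,y)\le0$. Let $(x',y')$ be the midpoint between $(x,y)$ and a fixed minimizer of $\Phi_j$. Then $\Phi_j(x',y')\le-E/4$, and the points $x'$ fill a subset of $X_i$ of volume $2^{-n}\operatorname{vol}X_j$.

The function $\Phi_i-\frac\mu4\|y\|^2$ is convex, so
$$\tfrac\mu4\|y'-y_c\|^2\le\Phi_i(x',y')+E\le E.$$
This gives $\|y'-y_c\|^2/2\sigma^2\le16n$. Also, for $i<k\le j$, inequality (4) gives
$$(s^k)^T(x'-x^k)+(w^k)^T(y'-z^k)\le-\frac E4-\frac{\|w^k\|^2}{2n\mu}\le-2\sigma\|w^k\|.$$
The first inequality shows that $(s^k,w^k)\ne0$, so each of these iterations makes a central cut. The second shows that, after iteration $j$, the region $K$ contains every $(x',y)$ with $|(w^k)^T(y-y')|\le2\sigma\|w^k\|$ for all $i<k\le j$. Applying item 3 of Proposition 2 for each $x'$ yields
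$$\nu(K)\ge2^{-n}\,\frac{\operatorname{vol}X_j}{\operatorname{vol}X_i}\;e^{-16n}\,0.95^{\,j-i}.$$
Comparison with (5) gives
$$0.4\,(j-i)\le17n+\log\frac{\operatorname{vol}X_i}{\operatorname{vol}X_j}.\tag{7}$$

By (6) and (7), the phase is finite. Take $j$ maximal, so that the phase has $j-i+1$ iterations. There are at most $\lceil\log_2(2B/\epsilon)\rceil$ phases. Since the sets $X_k$ are nested, (6) bounds the sum of the logarithms in (7), over all phases, by $n\log(1+B/\epsilon)$. This proves the iteration bound. Each iteration makes $N+1=O(1+\sqrt{\kappa/n})$ queries. ∎

Theorem 5 also holds when $y$ is restricted to a known closed convex set $Y\ni0$. All minima over $y$ are then taken over $Y$, and Lemma 3 is adapted as described in the Appendix. The Gaussian measure and the cuts stay in $\mathbb R^m$, so the proof is unchanged.

### B. Affine coupling

Let $L$ have the form (2). We assume that the returned subgradient is $\nabla f(x)+h(y)$, where the subgradient $\nabla f(x)$ does not depend on $y$. By absorbing terms into $f$, we may take $g(0)=0$ and $h(0)=0$. Then $f=L(\cdot,0)$ varies by at most $B$, and queries at $(x,0)$ and $(x,y)$ determine $f(x)$, $\nabla f(x)$, $h(y)$ and $g(y)$. Write
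$$\tilde x=(1,x),\qquad H(y)=(g(y),-h(y)),\qquad\text{so that}\quad-L(x,y)=\tilde x^TH(y)-f(x).$$
Let $J(y)\in\mathbb R^{(n+1)\times m}$ be the Jacobian of $H$. It is used only in the analysis.

If $J$ were constant, all dual gradients would lie in one subspace of dimension at most $n+1$. We construct a smoothed dual objective whose decrease controls the change of $J$. Its gradients along our iterates then stay close to a subspace of small dimension.

*Smoothing the model of $f$.* Let $x_c$ be the centroid of $X$. A *model* $\check f$ is the maximum of the constant $f(x_c)-B$ and finitely many tangent planes of $f$. Every model satisfies $\check f\le f$ and varies by at most $2B$ on $X$. For $\eta>0$, define
$$\Lambda(\theta)=\log\mathbb E_{u\sim\operatorname{Unif}(X)}\exp\big(\theta^Tu-\check f(u)/\eta\big),\qquad\bar f=\eta\Lambda^*,$$
where $\Lambda^*$ is the convex conjugate. This is a weighted form of the entropic barrier [15]. The next lemma is proved in the Appendix.

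**Lemma 6.** The function $\bar f$ is closed and convex, differentiable on $\operatorname{int}X$, and infinite elsewhere. It satisfies $\bar f\ge\check f$, and the following hold.

1. For $x\in X$ and $0<\alpha<1$,
$$\bar f((1-\alpha)x+\alpha x_c)\le\check f(x)+2\alpha B+\eta n\log(1/\alpha).$$
2. For models $\check f_j\le\check f_k$ and points $x^j,x^k\in\operatorname{int}X$,
$$r_{jk}:=\bar f_k(x^k)-\bar f_j(x^j)-\nabla\bar f_j(x^j)^T(x^k-x^j)\ge0.$$
If $f(x^j)>\bar f_j(x^j)+\eta$ and $\check f_k$ includes a tangent plane at $x^j$, then $r_{jk}\ge0.4\eta$.

*Smoothing the dual objective.* We replace the point $x$ by the second-moment matrix of a distribution on $X$. Let $\mathcal M=\operatorname{conv}\{\tilde u\tilde u^T:u\in X\}$, and let $M_\star$ maximize the determinant on $\mathcal M$. The first column of $M\in\mathcal M$ is $Me_1=(1,x(M))$, with $x(M)\in X$. Define
$$U(y)=\max_{x\in X}\big\{\tilde x^TH(y)-\check f(x)\big\},$$
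$$F(y)=\max_{M\in\mathcal M}\Big\{e_1^TMH(y)-\bar f(x(M))+\eta\log\frac{\det M}{\det M_\star}\Big\}.\tag{8}$$
The last term is the D-optimal design criterion, which has also served as a barrier in bandit problems [16].

The objective in (8) is upper semicontinuous and strictly concave where finite. It is finite at the moment matrix of $\operatorname{Unif}(X)$. Hence it has a unique maximizer $M$, with $M\succ0$ and $x(M)\in\operatorname{int}X$. As a supremum of convex functions, $F$ is convex, and it has the subgradient
$$w(y)=J(y)^TMe_1=-\nabla_2L(x(M),y).$$
Computing $F(y)$ and $w(y)$ takes $O(1)$ queries.

For positive definite matrices, let
$$D(M',M)=\operatorname{tr}(M^{-1}M'-I)-\log\det(M^{-1}M').$$
If $\varsigma_i$ are the singular values of $M^{-1/2}M'^{1/2}$, then
$$D(M',M)=\sum_i(\varsigma_i^2-1-2\log\varsigma_i)\ge\sum_i(\varsigma_i-1)^2.\tag{9}$$

**Lemma 7.** Let $\check f_j\le\check f_k$ be models with smoothed objectives $F_j,F_k$. Let $M_j,M_k$ be their maximizers in (8) at points $y^j,y^k$. For $i\in\{j,k\}$, put $x^i=x(M_i)$, $J_i=J(y^i)$ and $w^i=J_i^TM_ie_1$. Then
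$$F_j(y^j)-F_k(y^k)-(w^k)^T(y^j-y^k)\ \ge\ \frac1{2\beta}\big\|(J_k-J_j)^TM_k^{1/2}\big\|_F^2+\eta D(M_k,M_j)+r_{jk}.$$

*Proof.* Optimality of $M_j$ in the direction $M_k-M_j$ gives
$$e_1^T(M_k-M_j)H(y^j)-\nabla\bar f_j(x^j)^T(x^k-x^j)+\eta\operatorname{tr}(M_j^{-1}M_k-I)\le0.$$
Substituting this into (8), we obtain
$$F_j(y^j)-F_k(y^k)\ge e_1^TM_k\big(H(y^j)-H(y^k)\big)+\eta D(M_k,M_j)+r_{jk}.$$
Write $M_k=\sum_i\pi_i\tilde u_i\tilde u_i^T$ with convex weights $\pi_i$ and points $u_i\in X$. Each function $\tilde u_i^TH$ is convex and $\beta$-smooth. By item 1 of Proposition 2, the first term on the right is at least
$$(w^k)^T(y^j-y^k)+\frac1{2\beta}\sum_i\pi_i\|(J_k-J_j)^T\tilde u_i\|^2 .$$
The sum equals the squared Frobenius norm in the statement. ∎

The last step is the inequality behind variance reduction for finite sums; see, e.g., [17]. No sampling is needed here, because one query at the mean $x(M_k)$ returns the average gradient.

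We also need to control the smoothing bias and the cost of a planar search. Set $\ell=\log(n\kappa B/\epsilon)>1$. The proof of the next lemma is in the Appendix.

**Lemma 8.** There is an absolute constant $C_0\ge16$ such that the following hold for every model, whenever $\epsilon<E\le3B$ and $\eta=E/(C_0n\ell)$.

1. $U-E/8\le F\le U$ on $\mathcal B$.
2. Given $0<\tau\le E$ and a possibly degenerate triangle $\mathcal T\subset\mathcal B$, one can find $y\in\mathcal T$ such that $w(y)^T(v-y)\ge-\tau$ for all $v\in\mathcal T$, using $O(\ell+\log(E/\tau))$ queries.

*The method.* Besides $\check f$, we maintain a lower model $\Gamma$ of the dual objective. It is a finite maximum of quadratics, each of which lies below $-L(x,\cdot)$ for a recorded point $x$. Thus $\Gamma\le U$ for every model $\check f$. Initially,
$$\check f\equiv f(x_c)-B,\qquad\Gamma(y)=\tfrac\mu4\|y\|^2-2B-f(x_c),$$
and this $\Gamma$ lies below $-L(x_c,\cdot)$ by (3). Each phase starts with a point $y^0$ and a number $E$ satisfying
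$$U(y^0)-\min\Gamma\le E.\tag{10}$$
For the first phase, take $y^0=0$ and $E=3B$.

For an integer $k\ge1$, let $k^-$ be obtained by clearing the lowest nonzero binary digit of $k$. Choose $\eta$ as in Lemma 8 and, for a large absolute constant $C_1$, set
$$T=\big\lceil C_1(\sqrt\kappa\,\ell^2+n\ell^5)\big\rceil,\qquad\tau=\frac E{16T},\qquad\sigma^2=\frac{40E}{\mu T}.$$
Let $\nu=\mathcal N(y^0,\sigma^2I)$ and $K=\mathbb R^m$, and let $\check f_0=\check f_1$ be the current model. For $k=1,\dots,T$, do the following.

1. Let $z^k$ be the conditional mean of $\nu$ on $K$.
2. Apply item 2 of Lemma 8 to $F_k$ on $\operatorname{conv}\{y^{k-1},y^{k^-},z^k\}$. This gives $y^k$, along with $M_k$, $x^k$ and $w^k$.
3. Add the tangent plane of $f$ at $x^k$ to $\check f_k$, giving $\check f_{k+1}$. Add to $\Gamma$ the quadratic $-L(x^k,y^k)+(w^k)^T(y-y^k)+\frac\mu2\|y-y^k\|^2$.
4. If $f(x^k)\le\bar f_k(x^k)+\eta$, call $k$ *productive* and intersect $K$ with $\{y:(w^k)^T(y-z^k)\le0\}$.

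The next phase starts from $y^T$, with $E$ halved. The method stops once $E\le\epsilon$. Acceleration through planar searches goes back to Nemirovski; see the account in [18].

All these points lie in $\mathcal B$, as Lemma 8 requires. Indeed, (10) gives
$$\tfrac\mu4\|y^0\|^2-2B-f(x_c)\le U(y^0)\le E+U(0)\le4B-f(x_c),$$
so $\|y^0\|\le5R$. Since $\nu(K)\ge e^{-T}$, Jensen's inequality gives $a^T(z^k-y^0)\le T+\sigma^2\|a\|^2/2$ for every vector $a$. Hence $\|z^k-y^0\|\le\sigma\sqrt{2T}\le16R$.

Define $V_k=F_k(y^k)-k\tau$. For $j\in\{k-1,k^-\}$, step 2 and Lemma 7 give
$$V_j-V_k\ \ge\ \frac1{2\beta}\big\|(J_k-J_j)^TM_k^{1/2}\big\|_F^2+\eta D(M_k,M_j)+r_{jk}.\tag{11}$$
The vertex $y^{k-1}$ therefore makes $V_k$ nonincreasing. The vertex $y^{k^-}$ links every iterate to $y^0$ through logarithmically many instances of (11), which leads to the following estimate.

**Lemma 9 (Gradients lie near a small subspace).** Suppose that $V_0-V_T\le E$, and let $q=\lfloor\log_2T\rfloor+1$. For every $\delta>0$, there is a subspace $W\subset\mathbb R^m$ such that $\operatorname{dist}(w^k,W)\le\delta$ for all $k\le T$ and
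$$\dim W\le n+1+q^3E\Big(\frac{8\beta}{\delta^2}+\frac1\eta\Big).$$

*Proof.* Put $Z_k=J_k^TM_k^{1/2}$. For $k\ge1$ and $j=k^-$,
$$Z_k=Z_jS_k+Q_k,\qquad S_k=M_j^{-1/2}M_k^{1/2},\qquad Q_k=(J_k-J_j)^TM_k^{1/2}.$$
Using singular value decompositions, write $S_k=S_k'+S_k''$ and $Q_k=Q_k'+Q_k''$. Here $S_k''$ collects the singular values above $1+1/q$, and $Q_k''$ collects those above $\delta/(2q)$. By (9) and (11),
$$\operatorname{rank}S_k''\le\frac{q^2}\eta(V_j-V_k),\qquad\operatorname{rank}Q_k''\le\frac{8\beta q^2}{\delta^2}(V_j-V_k).$$

Let $W$ be spanned by the ranges of $Z_0$ and of all the matrices $Z_{k^-}S_k''$ and $Q_k''$. The intervals $(k^-,k]$ have at most $q$ different lengths, and intervals of equal length are disjoint. Since $V_k$ is nonincreasing, $\sum_k(V_{k^-}-V_k)\le qE$. This proves the dimension bound.

Let $P$ be the orthogonal projection onto $W^\perp$. Then $PZ_0=0$ and
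$$\|PZ_k\|\le(1+1/q)\|PZ_{k^-}\|+\delta/(2q).$$
At most $q$ applications of $k\mapsto k^-$ lead to $0$, so $\|PZ_k\|\le(e-1)\delta/2\le\delta$. Finally, $w^k=Z_kM_k^{1/2}e_1$, and $M_k^{1/2}e_1$ is a unit vector. ∎

**Theorem 10.** Let $L$ have the form (2) and satisfy Assumption 1. If the absolute constant $C_1$ is large enough, the method finds an $\epsilon$-solution with
$$O\big(\sqrt\kappa\,\ell^4+n\,\ell^7\big)$$
queries, where $\ell=\log(n\kappa B/\epsilon)$.

*Proof.* We show that each phase restores (10) with $E/2$ in place of $E$. Let $y^\circ$ minimize the lower model $\Gamma$ at the end of the phase, and let $\gamma=\Gamma(y^\circ)$. Suppose, for a contradiction, that $U_T(y^T)>\gamma+E/2$.

*Step 1: most iterations are productive.* By (10) and Lemma 8,
$$V_0\le\gamma+E,\qquad V_T>\gamma+\tfrac5{16}E.$$
In particular, $V_0-V_T\le E$. If $k<T$ is not productive, then Lemma 6 and (11) give $V_k-V_{k+1}\ge0.4\eta$. So at most $1+2.5\,C_0n\ell$ iterations are unproductive. For large $C_1$, the number $t$ of productive iterations is at least $T/2$.

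*Step 2: every cut keeps $y^\circ$ with a margin.* The determinant term in (8) is nonpositive. For productive $k$, it follows that
$$-L(x^k,y^k)\ge F_k(y^k)-\eta\ge V_T-\eta.$$
The quadratic added at iteration $k$ is at most $\gamma$ at $y^\circ$. Hence $(w^k)^T(y^\circ-y^k)\le\eta-\frac5{16}E$. The search guarantees $(w^k)^T(z^k-y^k)\ge-\tau$, and $\eta,\tau\le E/16$. Therefore
$$(w^k)^T(y^\circ-z^k)\le-E/8.\tag{12}$$
In particular, $w^k\ne0$, so the phase makes $t$ central cuts.

*Step 3: too much Gaussian mass survives.* Since $\Gamma-\frac\mu4\|y\|^2$ is convex,
$$\tfrac\mu4\|y^0-y^\circ\|^2\le\Gamma(y^0)-\gamma\le E.$$
Thus $\|y^0-y^\circ\|^2/2\sigma^2\le T/20$. Apply Lemma 9 with $\delta=E/(32\sigma)$. It gives a subspace $W$ of dimension
$$d\le Cq^3\big(\kappa/T+n\ell\big).$$
Let $a_1,\dots,a_d$ be an orthonormal basis of $W$, and let $P$ project onto $W^\perp$. Consider the points $y$ satisfying
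$$|(Pw^k)^T(y-y^\circ)|\le\frac E{16}\quad(k\text{ productive}),\qquad|a_i^T(y-y^\circ)|\le\frac E{16Gd}\quad(i\le d).$$
Since $\|w^k\|\le G$, these points have $|(w^k)^T(y-y^\circ)|\le E/8$. By (12), they belong to the final region $K$.

We now apply item 3 of Proposition 2. Each constraint of the first kind contributes a factor of at least $0.95$, because $2\sigma\delta=E/16$. Each constraint of the second kind contributes at least $c\min\{1,E/(Gd\sigma)\}$. This is at least $e^{-C(\ell+q)}$, because $G\sigma/E\le C\kappa\sqrt{B/\epsilon}$. Consequently,
$$\nu(K)\ge e^{-T/20}\,0.95^t\,e^{-Cd(\ell+q)}.$$
Comparison with (5) gives $0.4t\le T/20+Cd(\ell+q)$. Since $t\ge T/2$,
$$T\le C(\ell+q)\,q^3\big(\kappa/T+n\ell\big),$$
where $C$ does not depend on $C_1$. We have $q\le C\ell\log C_1$, so the right side is at most $C(\log C_1)^4(\sqrt\kappa\,\ell^2+n\ell^5)$. For large $C_1$, this contradicts the choice of $T$. Hence (10) is maintained.

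*Step 4: output and cost.* When $E\le\epsilon$, the minimax theorem gives a convex combination of the quadratics in $\Gamma$ that is everywhere at least $\min\Gamma$. Let $\hat x$ be the same combination of their recorded points, and let $\hat y$ be the last iterate. Then
$$\max_yL(\hat x,y)\le-\min\Gamma,\qquad-\min_xL(x,\hat y)\le U(\hat y).$$
By (10), $(\hat x,\hat y)$ is an $\epsilon$-solution. There are $O(\ell)$ phases of $T$ iterations, and each iteration makes $O(\ell)$ queries. ∎

One consequence is that a maximum of smooth functions can be minimized at the accelerated rate without computing a Jacobian at every iteration.

**Corollary 11.** Let $g_0,\dots,g_n\in\mathcal S(0,\beta)$, and suppose that $\max_ig_i$ has a minimizer of norm at most a known $R_0$. Up to logarithmic factors, an $\epsilon$-minimizer can be found with
$$n+R_0\sqrt{\beta/\epsilon}$$
evaluations, each returning the values $g_i(y)$ and one chosen convex combination of the gradients $\nabla g_i(y)$.

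*Proof.* Let $X$ be the standard simplex in $\mathbb R^n$ and $\mu=\epsilon/R_0^2$. In (2), take $f=0$, $h_i=g_0-g_i$ and $g=g_0+\frac\mu2\|y\|^2$. Assumption 1 holds with smoothness $\beta+\mu$, accuracy $\epsilon/2$ and
$$B=2\epsilon+\max_{i,j}\big(g_i(0)-g_j(0)\big)+\max_i\|\nabla g_i(0)\|^2/(2\mu).$$
This number is found with $n+1$ evaluations. The regularization raises the optimal value by at most $\epsilon/2$, so Theorem 10 gives the claim. ∎

### C. Optimality

The matching lower bounds are classical and already hold without coupling.

**Proposition 12.** Let $X$ be a cube and $\epsilon\le cB$. Every deterministic method needs $\Omega(n\log(B/\epsilon))$ queries on some problem of the form (2) satisfying Assumption 1. If $\epsilon\le cB/\kappa^2$ and $m$ is large enough, it needs $\Omega((n+\sqrt\kappa)\log(B/\epsilon))$.

*Proof.* Take $h=0$, so that an $\epsilon$-solution minimizes both $f$ and $g$ to accuracy $\epsilon$. We use two bounds from [8].

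Minimizing convex functions of variation at most $B$ on a cube requires $\Omega(n\log(B/\epsilon))$ queries. With $g=\frac\mu2\|y\|^2$, this proves the first claim, and also the second when $\kappa<2$.

For $\kappa\ge2$, large $m$ and any prescribed norm $\|y^\star\|$ of the minimizer, some $g\in\mathcal S(\mu,\beta)$ leaves an error of at least $c\mu\|y^\star\|^2e^{-Ct/\sqrt\kappa}$ after $t$ queries. Taking $f=0$ and $\|y^\star\|^2=2B/\beta$ gives the remaining term. ∎

## V. Conclusions

We have shown that the product of an outer and an inner cost is not intrinsic to minimax optimization. Letting the outer method steer the inner solver reduces $n\sqrt\kappa$ to $n+\sqrt{n\kappa}$ for every coupling. For affine coupling, the complexity is $n+\sqrt\kappa$ up to logarithmic factors.

Whether this sum is attainable for arbitrary coupling remains open. We have not tried to optimize the logarithmic factors in Theorem 10. Both methods use exact means of log-concave measures, so they establish query bounds rather than practical running times.

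## Appendix

*Proof of Lemma 3.* Run the method of [7, Thm. 2] with prox-function $\frac12\|y-z\|^2$. It queries points $v_1,\dots,v_N$ and returns $y^+$ with
$$\varphi(y^+)\le\min_y\Big\{l(y)+\frac{2\beta}{N(N+1)}\|y-z\|^2\Big\}.\tag{13}$$
Here $l$ is the average of the tangent planes at the $v_i$, with weights $\lambda_i=2i/(N(N+1))$. The minimum equals $l(z)-N(N+1)\|w\|^2/(8\beta)$, which gives the second inequality. The first follows from strong convexity and Jensen's inequality, with $v=\sum_i\lambda_iv_i$.

If $y$ is restricted to $Y$, the cited theorem gives (13) with the minimum over $Y$. Let $y_*$ attain it, and let $u$ be the outer normal to $Y$ in its optimality condition. Replacing $l(y)$ by $l(y)+u^T(y-y_*)$ does not increase $l$ on $Y$, and it restores (13) with the minimum over $\mathbb R^m$. ∎

*Proof of Lemma 6.* We use standard properties of exponential families [19, Ch. 3]. The map $\nabla\Lambda$ is a diffeomorphism from $\mathbb R^n$ onto $\operatorname{int}X$. For every density $\pi$ on $X$ with mean $x$,
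$$\bar f(x)\le\mathbb E_\pi\check f+\eta\,\mathrm{KL}\big(\pi\,\|\operatorname{Unif}(X)\big).\tag{14}$$
Equality holds for $\pi_\theta(u)\propto\exp(\theta^Tu-\check f(u)/\eta)$ with $\theta=\nabla\bar f(x)/\eta$. Hence $\bar f(x)\ge\mathbb E_{\pi_\theta}\check f\ge\check f(x)$. For $x\notin\operatorname{int}X$, letting $\theta$ tend to infinity along a separating normal shows that $\bar f(x)=\infty$.

Item 1 follows from (14), with $\pi$ uniform on $(1-\alpha)x+\alpha X$.

For item 2, let $\theta=\nabla\bar f_j(x^j)/\eta$. By the definition of the conjugate,
$$r_{jk}\ge\eta\big(\Lambda_j(\theta)-\Lambda_k(\theta)\big)\ge0.$$
For the second claim, consider the log-concave function $\exp(\theta^Tu-t/\eta)$ on $\{(u,t):u\in X,\ t\ge\check f_j(u)\}$. Its integral is $\eta\operatorname{vol}(X)e^{\Lambda_j(\theta)}$. After normalization, its mean is $(x^j,\bar t)$, where
$$\bar t=\mathbb E_{\pi_\theta}\check f_j+\eta\le\bar f_j(x^j)+\eta<f(x^j).$$
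The mean thus lies below the tangent plane of $f$ at $x^j$. By item 2 of Proposition 2, adding this plane removes at least a fraction $1/e$ of the integral. Hence $\Lambda_j(\theta)-\Lambda_k(\theta)\ge-\log(1-1/e)>0.4$. ∎

*Proof of Lemma 8.* The inequality $F\le U$ follows from $\bar f\ge\check f$. For the lower bound, let $x$ attain $U(y)$, let $0<\alpha\le1/2$, and put
$$M=(1-\alpha)\big[(1-\alpha)\tilde x\tilde x^T+\alpha M_\star\big]+\alpha\,\tilde x_c\tilde x_c^T .$$
Then $M\succeq\frac\alpha2M_\star$. Lemma 6 and convexity of $\check f$ give
$$\bar f(x(M))\le\check f(x)+4\alpha B+\eta n\log(1/\alpha).$$
For $y\in\mathcal B$, the function $u\mapsto\tilde u^TH(y)$ varies by at most $C\kappa B$ on $X$. Therefore
$$F(y)\ge U(y)-C\alpha\kappa B-C\eta n\log(1/\alpha).$$
Taking $\alpha=c\epsilon/(\kappa B)$ with $c$ small, and then $C_0$ large, proves item 1.

For item 2, we first show that $w$ is uniformly continuous on $\mathcal B$. Let $y,y'\in\mathcal B$ satisfy $\|y-y'\|\le\rho\le\eta/(2G)$, and let $M,M'$ be the corresponding maximizers in (8). Since $\|w\|\le G$ on $\mathcal B$, Lemma 7 with equal models gives $D(M',M)\le2G\rho/\eta\le1$. By (9),
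$$\|M^{-1/2}M'M^{-1/2}-I\|\le3\sqrt{2G\rho/\eta}.$$
Writing $M$ as a mixture of matrices $\tilde u\tilde u^T$ shows that $\|J(y)^TM^{1/2}\|_F\le G$. Together with $\|M^{1/2}e_1\|=1$, this gives
$$\|w(y')-w(y)\|\le\|(J(y')-J(y))^TM'e_1\|+\|J(y)^T(M'-M)e_1\|\le\beta\rho+3G\sqrt{2G\rho/\eta}.$$
Choose $\rho=cR\eta\tau^2/(\kappa B)^3$ with $c$ small. Then $\rho\le\min\{R,\eta/(2G)\}$, and the last bound is at most $\tau/(84R)$.

The triangle has diameter at most $42R$. Suppose that $w(y)^T(v-y)<-\tau$ for some $y,v\in\mathcal T$. Put $\zeta=\rho/(42R)$ and $y'=y+\zeta(v-y)$. Then
$$F(y')\le F(y)+\zeta\,w(y')^T(v-y)<F(y)-\zeta\tau/2.$$
So any point that minimizes $F$ on $\mathcal T$ to accuracy $\zeta\tau/2$ has the required property. In dimension at most two, the center-of-gravity method [8] finds such a point with $O(\log(GR/(\zeta\tau)))=O(\ell+\log(E/\tau))$ evaluations of $F$ and $w$. ∎
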